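\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{Second-Order Quantization of Probability Measures\\ on a Shared Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean measure quantization represents $N$ probability measures on $[0,1]^d$ with $K$ common atoms. Its mean squared Wasserstein error equals the quantization error $\varepsilon_K(\overline\mu)$ of the mean measure, so optimal transport (OT) costs are preserved up to $O(K^{-1/d})$. We show that this rate can be squared without any regularity assumption. For every family of measures, every $\eta>0$ and all large $K$, there is a representation on $K$ common atoms with mean squared Wasserstein error at most $\varepsilon_K(\overline\mu)+\eta K^{-2/d}$ that preserves all quadratic OT costs up to $O(K^{-2/d})$. We also determine, up to factors depending only on $d$, how many common atoms are needed in the worst case for any $N$, any Wasserstein accuracy and any accuracy on the costs. In particular, the best uniform error on the costs is of order $\min\{N,K\}^{1/d}K^{-2/d}$: the shared support has to grow only like $\sqrt N$.
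\end{abstract}

\section{Introduction}

Many methods for learning from probability measures $\mu^{(1)},\dots,\mu^{(N)}$ see the data only through squared Wasserstein distances. This is the case for barycenters, dispersion and the usual clustering criteria. When the measures have large supports, it is convenient to replace them by discrete measures $\nu^{(1)},\dots,\nu^{(N)}$ carried by one set of $K$ points, so that each input becomes a vector of weights on the same atoms.

\citet{gachon} take for these atoms an optimal quantizer of the mean measure $\overline\mu=\frac1N\sum_i\mu^{(i)}$, and for the weights the masses of the Vorono\"i cells. Call the resulting measures $\mu^{(i)}_K$, and let $\mathbb P^N=\frac1N\sum_i\delta_{\mu^{(i)}}$ and $\mathbb P^N_K=\frac1N\sum_i\delta_{\mu^{(i)}_K}$. Their main result (Theorem 3.3) is
\begin{equation}\label{eq:gbc}
\mathcal W_2^2(\mathbb P^N_K,\mathbb P^N)=\frac1N\sum_{i=1}^NW_2^2(\mu^{(i)},\mu^{(i)}_K)=\varepsilon_K(\overline\mu)=O(K^{-2/d}),
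\end{equation}
and their guarantees for downstream tasks are deduced from it. No common support of size $K$ gives a smaller value in \eqref{eq:gbc}. The accuracy of the tasks above, however, is governed by the \emph{cost error}
\begin{equation}\label{eq:D}
D(\mu,\nu)=\sup_{\rho\in\cP([0,1]^d)}\bigl|W_2^2(\mu,\rho)-W_2^2(\nu,\rho)\bigr|.
\end{equation}
The quantity $W_2^2(\mu,\nu)$ in \eqref{eq:gbc} is the single term $\rho=\mu$ of this supremum. For the whole supremum, \eqref{eq:gbc} gives only the rate $\sqrt{\varepsilon_K(\overline\mu)}=O(K^{-1/d})$. In this paper we obtain the rate $K^{-2/d}$ for all $\rho$ at once, and we find its optimal dependence on $N$.

\subsection{Contributions}

\begin{enumerate}
\item We determine, up to constants depending only on $d$, the number of shared atoms needed to guarantee $W_2(\mu^{(i)},\nu^{(i)})\le r$ and $D(\mu^{(i)},\nu^{(i)})\le t$ for all $i$, for all values of $N$, $r$ and $t$ (Theorem~\ref{th:size}). For the cost error alone, it is $\min\{\sqrt N\,t^{-d/2},t^{-d}\}$.
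\item We strengthen \eqref{eq:gbc} in Theorem~\ref{th:sharp}. With the same number of atoms, and a loss in \eqref{eq:gbc} that is an arbitrarily small multiple of $K^{-2/d}$, every cost error is $O(K^{-2/d})$. The measures $\mu^{(i)}_K$ do not have this property, even for $N=2$ and densities bounded above and below (Proposition~\ref{prop:voronoi}).
\item We derive the resulting bounds for barycenters, dispersion, clustering criteria and covariance operators of linearized OT embeddings in Section~\ref{sec:down}. For fixed $N$, their exponents in $K$ are twice those obtained from \eqref{eq:gbc}.
\end{enumerate}

\subsection{Related works}

\citet{chazal} use quantization of the mean measure to vectorize and cluster measures. \citet{beugnot} quantize two measures separately before computing their distance. Like \citet{gachon}, they control the error on distances by the triangle inequality, which is a first-order bound.

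The closest second-order result is due to \citet[Theorem 2]{chizat}. They bound an empirical process indexed by convex Lipschitz functions, and deduce that $n$ independent samples preserve quadratic OT costs up to $n^{-2/d}$ if $d\ge5$, up to $n^{-1/2}\log n$ if $d=4$, and up to $n^{-1/2}$ if $d\le3$. Pooling one such sample per measure gives cost error $t$ on a common support of size about $Nt^{-\max\{d/2,2\}}$. We use their reduction to convex functions, and lower this size to $\sqrt N\,t^{-d/2}$ in every dimension. On the line, and under regularity assumptions, second-order bounds for individual quantization are proved by \citet{lemaire} for convex Lipschitz integrands and by \citet{akbari} for squared distances. To our knowledge, the optimal dependence on $N$ has not been determined before.

Our proofs borrow several ideas. Splitting a point among nearby atoms while keeping its mean is the principle of dual quantization \citep{pw,jp}. The use of the log-Laplace transform of a log-concave measure as a self-concordant function comes from \citet{be}, and the stability of the associated ellipsoids from \citet{nn}. Integrating the determinant of its Hessian by a change of variables is a device of \citet{klartag}. Our boxes play the role of the Macbeath regions of convex geometry \citep{bl} and of the sections of Monge--Amp\`ere theory \citep{cg}. The support is selected by the alteration method \citep{as}.

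\section{Background}

Let $\cX=[0,1]^d$; measures on any compact set are covered by rescaling. We write $\|\cdot\|$ for the Euclidean norm, $B(x,s)$ for a closed ball, $|A|$ for Lebesgue measure and $\#X$ for cardinality. The constants $c,C>0$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $d$.

\subsection{Optimal transport}

The squared distance $W_2^2(\mu,\nu)$ is the minimum of $\int\|x-y\|^2\dd\pi(x,y)$ over couplings $\pi$ of $\mu$ and $\nu$ \citep{villani}. The same definition with ground distance $W_2$ gives the distance $\mathcal W_2$ on $\cP(\cP(\cX))$. Let $\cF$ be the set of convex $1$-Lipschitz functions on $\R^d$, and put
\[
\|\mu-\nu\|_\cF=\sup_{f\in\cF}\Bigl|\int f\dd(\mu-\nu)\Bigr|.
\]
By mollification, every $f\in\cF$ is a uniform limit of smooth elements of $\cF$. The next lemma is a consequence of Kantorovich duality, proven in Appendix~\ref{app:convex}.

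\begin{lemma}\label{lem:dual}
For all $\mu,\nu\in\cP(\cX)$,
\[
W_2^2(\mu,\nu)\le D(\mu,\nu)\le2\sqrt d\,W_2(\mu,\nu),\qquad
\tfrac12\|\mu-\nu\|_\cF\le D(\mu,\nu)\le4\sqrt d\,\|\mu-\nu\|_\cF.
\]
\end{lemma}

\subsection{Optimal quantization}

The quantization error of $\mu\in\cP(\cX)$ is $\varepsilon_K(\mu)=\min_{\#X\le K}\int\dist(y,X)^2\dd\mu(y)$, and a minimizer is called an optimal quantizer. Zador's theorem \citep[Theorem 6.2]{gl} states that the limit
\begin{equation}\label{eq:zador}
z(\mu)=\lim_{K\to\infty}K^{2/d}\varepsilon_K(\mu)
\end{equation}
exists and is finite, and that it is positive unless $\mu$ is singular with respect to Lebesgue measure. If $Q_K$ is a nearest-point map onto an optimal quantizer of $\overline\mu$, the measures in \eqref{eq:gbc} are $\mu^{(i)}_K=(Q_K)_\#\mu^{(i)}$.

\section{Main results}\label{sec:main}

We first note that the cost error of mean measure quantization admits no general rate faster than $K^{-1/d}$. A better rate therefore requires a different construction.

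\begin{proposition}[Vorono\"i weights are first order]\label{prop:voronoi}
For each $K$, fix an optimal quantizer of the uniform measure on $\cX$, and let $\omega_K>0$ tend to $0$. There are $\mu^{(1)},\mu^{(2)}\in\cP(\cX)$, with densities in $[\frac12,\frac32]$ and uniform mean measure, such that
\[
\limsup_{K\to\infty}\frac{D(\mu^{(1)},\mu^{(1)}_K)}{\omega_KK^{-1/d}}=\infty.
\]
\end{proposition}

Proposition~\ref{prop:voronoi} is proven in Appendix~\ref{app:voronoi}.

\paragraph{Optimal size of a shared support.} For $N\ge1$ and $r,t\in(0,1]$, define
\begin{equation}\label{eq:kappa}
\kappa(N,r,t)=\max_{j\in\{0,\dots,d\}}\ r^{j-d}\,\min\bigl\{\sqrt N\,t^{-j/2},\ t^{-j}\bigr\}.
\end{equation}

\begin{theorem}\label{th:size}
There are $c,C>0$, depending only on $d$, such that the following holds for all $N\ge1$ and $r,t\in(0,1]$.
\begin{enumerate}
\item[(a)] For arbitrary $\mu^{(1)},\dots,\mu^{(N)}\in\cP(\cX)$, there are a set $X\subset\cX$ with $\#X\le C\kappa(N,r,t)$ and measures $\nu^{(1)},\dots,\nu^{(N)}\in\cP(X)$ such that
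\[
W_2(\mu^{(i)},\nu^{(i)})\le r\quad\text{and}\quad D(\mu^{(i)},\nu^{(i)})\le t\qquad\text{for all }1\le i\le N.
\]
\item[(b)] There are $\mu^{(1)},\dots,\mu^{(N)}\in\cP(\cX)$ such that $\#X\ge c\,\kappa(N,r,t)$ whenever a finite set $X\subset\cX$ and measures $\nu^{(i)}\in\cP(X)$ satisfy
\[
\frac1N\sum_{i=1}^NW_2^2(\mu^{(i)},\nu^{(i)})\le r^2\quad\text{and}\quad\frac1N\sum_{i=1}^ND(\mu^{(i)},\nu^{(i)})\le t.
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{th:size} is proven in Appendices~\ref{app:upper} and~\ref{app:lower}. The $j$-th term of \eqref{eq:kappa} comes from measures carried by parallel affine subspaces of codimension $j$. For $t\ge r$ we have $\kappa=r^{-d}$, which is the worst-case rate in \eqref{eq:gbc}. The new range is $t<r$. We record two cases in terms of the number of atoms.

\begin{corollary}[Rates with $K$ atoms]\label{cor:rates}
Let $N,K\ge1$ and $\mu^{(1)},\dots,\mu^{(N)}\in\cP(\cX)$. Each of the following guarantees is achieved by some measures $\nu^{(i)}\in\cP(\cX)$ on at most $K$ common atoms:
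\begin{enumerate}
\item[(i)] $\max_iW_2^2(\mu^{(i)},\nu^{(i)})\lesssim K^{-2/d}$ and $\max_iD(\mu^{(i)},\nu^{(i)})\lesssim\min\{N,K^{1/d}\}\,K^{-2/d}$;
\item[(ii)] $\max_iD(\mu^{(i)},\nu^{(i)})\lesssim\min\{N,K\}^{1/d}K^{-2/d}$.
\end{enumerate}
For all $N$ and $K$, the bound in (ii) is optimal in the worst case, up to a factor depending on $d$. For any $A\ge1$, the bound on $D$ in (i) is optimal in the worst case among approximations with $\frac1N\sum_iW_2^2(\mu^{(i)},\nu^{(i)})\le AK^{-2/d}$, up to a factor depending on $A$ and $d$.
\end{corollary}

Corollary~\ref{cor:rates} is proven in Appendix~\ref{app:cor}. It shows that the two errors compete when $d\ge2$. The cost error can be made much smaller than $K^{-1/d}$ as long as $N\ll K$. If the Wasserstein rate of \eqref{eq:gbc} is to be kept as well, this is possible in the worst case only when $N\ll K^{1/d}$.

\paragraph{Second-order consistency.} For a fixed family of measures, even the leading constant in \eqref{eq:gbc} can be kept, to any prescribed accuracy.

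\begin{theorem}\label{th:sharp}
Let $\mu^{(1)},\dots,\mu^{(N)}\in\cP(\cX)$ be arbitrary and let $\eta>0$. There are $\Lambda$ and $K_0$, depending on the measures and on $\eta$, with the following property. For every $K\ge K_0$ there are measures $\nu^{(i)}_K\in\cP(\cX)$ on at most $K$ common atoms such that, with $\mathbb Q^N_K=\frac1N\sum_i\delta_{\nu^{(i)}_K}$,
\begin{equation}\label{eq:sharp}
\varepsilon_K(\overline\mu)\le\mathcal W_2^2(\mathbb Q^N_K,\mathbb P^N)\le\frac1N\sum_{i=1}^NW_2^2(\mu^{(i)},\nu^{(i)}_K)\le\varepsilon_K(\overline\mu)+\eta K^{-2/d}
\end{equation}
and
\[
\max_{1\le i\le N}\ \sup_{\rho\in\cP(\cX)}\bigl|W_2^2(\mu^{(i)},\rho)-W_2^2(\nu^{(i)}_K,\rho)\bigr|\le\Lambda K^{-2/d}.
\]
\end{theorem}

Theorem~\ref{th:sharp} is proven in Appendix~\ref{app:sharp}.

\begin{remark}
If $\overline\mu$ is not singular, \eqref{eq:zador} allows the two upper bounds to be written as $(1+\eta)\varepsilon_K(\overline\mu)$ and $O(\varepsilon_K(\overline\mu))$. The cost error is then of the order of the quantization error itself, in place of its square root.
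\end{remark}

\paragraph{Outline of the construction.} By Lemma~\ref{lem:dual}, we have to integrate all convex Lipschitz functions with error $O(t)$. We transport each $\mu^{(i)}$ to the uniform measure on a ball, with entropic regularization $t$. The Hessian of the potential defines a cover of $\cX$ by boxes $R$, which may be very elongated. Every $f\in\cF$ is within $O(t)$ of an affine function on these boxes, on average under $\mu^{(i)}$. Hence any splitting of mass that preserves means and stays near each box has cost error $O(t)$. The boxes also satisfy $\sum_R1/|R|\lesssim t^{-d}$. Now $n$ uniform random points miss a region of volume $v$ with probability $O(1/(nv))$. They therefore serve all but $O(Nt^{-d}/n)$ boxes of the $N$ covers, and the remaining boxes are given atoms of their own. The choice $n=\sqrt{Nt^{-d}}$ explains the factor $\sqrt N$. The accuracy $r$ is reached by subdividing the boxes.

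\section{Downstream tasks with quantized measures}\label{sec:down}

In this section, $\nu^{(i)}\in\cP(\cX)$ are any measures with $\max_iD(\mu^{(i)},\nu^{(i)})\le t$. On $K$ common atoms one can take $t\asymp\min\{N,K\}^{1/d}K^{-2/d}$ by Corollary~\ref{cor:rates}, or $t=\Lambda K^{-2/d}$ together with \eqref{eq:sharp}. The proofs are in Appendix~\ref{app:down}.

\subsection{Barycenter, dispersion and clustering}

\begin{proposition}\label{prop:costs}
Let $F(\rho)=\frac1N\sum_iW_2^2(\rho,\mu^{(i)})$. Every Wasserstein barycenter $\nu^{\mathrm{bar}}\in\cP(\cX)$ of the $\nu^{(i)}$ satisfies $F(\nu^{\mathrm{bar}})\le\min_{\cP(\cX)}F+2t$. Moreover, for all $i,i'$,
\[
\bigl|W_2^2(\nu^{(i)},\nu^{(i')})-W_2^2(\mu^{(i)},\mu^{(i')})\bigr|\le2t.
\]
\end{proposition}

The dispersion and the within-class and between-class variances of \citet[Propositions 4.2 and 4.3]{gachon} are averages of pairwise squared distances. Each is therefore preserved up to $2t$, with no multiplicative loss and no dependence on the sizes of the classes.

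\subsection{Linearized OT embedding}

Fix an absolutely continuous $\rho\in\cP(\cX)$. Let $T_i$ and $\widetilde T_i$ be the optimal maps from $\rho$ to $\mu^{(i)}$ and to $\nu^{(i)}$. Define the operator $\Sigma^N=\frac1N\sum_i(T_i-\mathrm{id})\otimes(T_i-\mathrm{id})$ on $L^2(\rho;\R^d)$, and define $\widetilde\Sigma^N$ from the $\widetilde T_i$ in the same way.

\begin{proposition}[Covariance operator]\label{prop:lot}
Assume that each $T_i$ is the gradient of a convex function on $\R^d$ whose gradient is $L$-Lipschitz, with $L\ge1$. Then
\[
\max_i\|T_i-\widetilde T_i\|_{L^2(\rho)}\lesssim\sqrt{Lt}\qquad\text{and}\qquad\|\Sigma^N-\widetilde\Sigma^N\|_{\mathrm{HS}}\lesssim\sqrt{Lt}.
\]
\end{proposition}

For fixed $N$ this is the rate $K^{-1/d}$. Proposition 4.4 of \citet{gachon} gives $K^{-1/(2d)}$, under the slightly weaker assumption that the maps are Lipschitz on $\cX$.

\section{Conclusion}

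A shared support can preserve all quadratic OT costs to second order, for arbitrary measures on a compact set, while staying close to the optimal error \eqref{eq:gbc}. Formula \eqref{eq:kappa} gives the worst-case number of atoms for every choice of the two accuracies and of the number of measures.

The results concern the size of the representation, and we do not analyze the running time of the construction. We have not optimized the dependence of the constants on $d$. Theorem~\ref{th:sharp}, unlike Theorem~\ref{th:size}, is asymptotic and is not uniform in the measures.

\begin{thebibliography}{99}\small

\bibitem[Akbari et al.(2026)]{akbari} E.~Akbari, J.~Liu, K.~Hamm and S.~Kolouri. Sliced Wasserstein sketches with error certificates. arXiv:2610.20788, 2026.

\bibitem[Alon and Spencer(2016)]{as} N.~Alon and J.~Spencer. \emph{The Probabilistic Method}, 4th edition. Wiley, 2016.

\bibitem[B\'ar\'any and Larman(1988)]{bl} I.~B\'ar\'any and D.~Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika}, 35, 1988.

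\bibitem[Beugnot et al.(2021)]{beugnot} G.~Beugnot, A.~Genevay, K.~Greenewald and J.~Solomon. Improving approximate optimal transport distances using quantization. In \emph{UAI}, 2021.

\bibitem[Borell(1974)]{borell} C.~Borell. Convex measures on locally convex spaces. \emph{Arkiv f\"or Matematik}, 12, 1974.

\bibitem[Bubeck and Eldan(2015)]{be} S.~Bubeck and R.~Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. In \emph{COLT}, 2015.

\bibitem[Caffarelli and Guti\'errez(1996)]{cg} L.~Caffarelli and C.~Guti\'errez. Real analysis related to the Monge--Amp\`ere equation. \emph{Transactions of the AMS}, 348, 1996.

\bibitem[Chazal et al.(2021)]{chazal} F.~Chazal, C.~Levrard and M.~Royer. Clustering of measures via mean measure quantization. \emph{Electronic Journal of Statistics}, 15, 2021.

\bibitem[Chizat et al.(2020)]{chizat} L.~Chizat, P.~Roussillon, F.~L\'eger, F.-X.~Vialard and G.~Peyr\'e. Faster Wasserstein distance estimation with the Sinkhorn divergence. In \emph{NeurIPS}, 2020.

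\bibitem[Di Marino and Gerolin(2020)]{dmg} S.~Di Marino and A.~Gerolin. An optimal transport approach for the Schr\"odinger bridge problem and convergence of Sinkhorn algorithm. \emph{Journal of Scientific Computing}, 85, 2020.

\bibitem[Gachon et al.(2026)]{gachon} E.~Gachon, J.~Bigot and E.~Cazelles. Scalable learning from probability measures with mean measure quantization. \emph{Transactions on Machine Learning Research}, 2026. arXiv:2502.04907.

\bibitem[Gigli(2011)]{gigli} N.~Gigli. On H\"older continuity-in-time of the optimal transport map towards measures along a curve. \emph{Proceedings of the Edinburgh Mathematical Society}, 54, 2011.

\bibitem[Graf and Luschgy(2000)]{gl} S.~Graf and H.~Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Springer, 2000.

\bibitem[Jourdain and Pag\`es(2020)]{jp} B.~Jourdain and G.~Pag\`es. Quantization and martingale couplings. arXiv:2012.10370, 2020.

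\bibitem[Klartag(2006)]{klartag} B.~Klartag. On convex perturbations with a bounded isotropic constant. \emph{Geometric and Functional Analysis}, 16, 2006.

\bibitem[Lemaire et al.(2020)]{lemaire} V.~Lemaire, T.~Montes and G.~Pag\`es. New weak error bounds and expansions for optimal quantization. \emph{Journal of Computational and Applied Mathematics}, 371, 2020.

\bibitem[Nesterov and Nemirovskii(1994)]{nn} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem[Pag\`es and Wilbertz(2012)]{pw} G.~Pag\`es and B.~Wilbertz. Intrinsic stationarity for vector quantization: foundation of dual quantization. \emph{SIAM Journal on Numerical Analysis}, 50, 2012.

\bibitem[Villani(2009)]{villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}

\appendix

\section{Convex test functions}\label{app:convex}

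\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Taking $\rho=\mu$ gives $W_2^2\le D$. The triangle inequality and the bound $W_2\le\sqrt d$ on $\cP(\cX)$ give $D\le2\sqrt d\,W_2$.

By Kantorovich duality \citep[Theorem 5.10]{villani}, $W_2^2(\mu,\rho)$ is the supremum of $\int\chi^c\dd\mu+\int\chi\dd\rho$ over continuous $\chi$ on $\cX$, where $\chi^c(x)=\min_{z\in\cX}\{\|x-z\|^2-\chi(z)\}$. For $x\in\cX$,
\[
\chi^c(x)=\max_{z\in\cX}\{2\langle x,z\rangle-\|z\|^2\}-\max_{z\in\cX}\{2\langle x,z\rangle-\|z\|^2+\chi(z)\}.
\]
Both maxima are convex and $2\sqrt d$-Lipschitz on $\R^d$, so $D\le4\sqrt d\,\|\mu-\nu\|_\cF$.

Conversely, let $f\in\cF$ be smooth, let $z_0$ be the center of $\cX$, and put $g=\langle z_0,\cdot\rangle+f/2$. Then $\nabla g$ takes values in $\cX$. By the Fenchel--Young inequality,
\[
\|x-z\|^2\ge\bigl(\|x\|^2-2g(x)\bigr)+\bigl(\|z\|^2-2g^*(z)\bigr),
\]
with equality if $z=\nabla g(x)$. For $\rho=(\nabla g)_\#\nu$ this gives $W_2^2(\mu,\rho)-W_2^2(\nu,\rho)\ge\int(\|x\|^2-2g)\dd(\mu-\nu)$. The roles of $\mu$ and $\nu$ can be exchanged, so
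\[
\Bigl|\int\bigl(\|x\|^2-2\langle z_0,x\rangle-f(x)\bigr)\dd(\mu-\nu)\Bigr|\le D(\mu,\nu).
\]
Comparing with the case $f=0$ yields $|\int f\dd(\mu-\nu)|\le2D(\mu,\nu)$.
\end{proof}

The next lemma allows us to place atoms outside $\cX$ during a construction.

\begin{lemma}\label{lem:proj}
Let $\mu\in\cP(\cX)$, let $\nu\in\cP(\R^d)$ have finite support, and let $P$ be the Euclidean projection onto $\cX$. Then $W_2(\mu,P_\#\nu)\le W_2(\mu,\nu)$ and $D(\mu,P_\#\nu)\le8\sqrt d\,\|\mu-\nu\|_\cF$.
\end{lemma}

\begin{proof}
The map $P$ is $1$-Lipschitz and $P_\#\mu=\mu$, which proves the first claim. The function $\dist(\cdot,\cX)$ belongs to $\cF$ and vanishes on $\cX$. Hence $\|\nu-P_\#\nu\|_\cF\le\int\dist(x,\cX)\dd\nu\le\|\mu-\nu\|_\cF$, and Lemma~\ref{lem:dual} gives the second claim.
\end{proof}

For $S\subset\R^d$, let $\osc(f,S)$ be the infimum of $\sup_S|f-g|$ over affine functions $g$. If two probability measures on $S$ have the same mean, their integrals of $f$ differ by at most $2\osc(f,S)$.

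\begin{lemma}\label{lem:osc}
Every smooth convex $f$ satisfies $\osc(f,B(0,1))\lesssim\int_{B(0,2)}\Delta f$.
\end{lemma}

\begin{proof}
After subtracting the tangent plane at $0$, convexity gives $0\le f(x)\le\langle\nabla f(x),x\rangle$. Since $f$ is subharmonic, it is at most the Poisson integral of its values on $\partial B(0,2)$. The Poisson kernel is bounded at points of $B(0,1)$, so
\[
\sup_{B(0,1)}f\lesssim\int_{\partial B(0,2)}f\le\int_{\partial B(0,2)}\langle\nabla f(x),x\rangle=2\int_{B(0,2)}\Delta f.\qedhere
\]
\end{proof}

\section{Boxes adapted to a measure}

Put $\Omega=[-1,2]^d$. A \emph{box} is a closed rectangular parallelepiped of any orientation, and $3R$ is the box $R$ dilated by $3$ about its center.

\subsection{Construction of the cover}

\begin{proposition}\label{prop:boxes}
Let $\mu\in\cP(\cX)$ and $t\in(0,1]$. There is a finite family $\cR$ of boxes covering $\cX$ with the following properties, where $m(R)=t^d/|R|$.
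\begin{enumerate}
\item[(B1)] Each $R\in\cR$ has side lengths in $[ct,\sqrt t]$. The box $3R$ lies in $\Omega$ and meets at most $C$ of the boxes $3R'$, $R'\in\cR$.
\item[(B2)] $\mu(R)\lesssim m(R)$ for each $R\in\cR$, and $\sum_{R\in\cR}m(R)\lesssim1$.
\item[(B3)] $\sum_{R\in\cR}m(R)\osc(f,3R)\lesssim t$ for every $f\in\cF$.
\end{enumerate}
\end{proposition}

We use two known facts. The first is the solvability of the Schr\"odinger system for bounded costs \citep{dmg}: if $\mu,\lambda\in\cP(\R^d)$ have compact supports, there are Borel functions $\varphi,\psi$, bounded on these supports, such that $e^{(\langle x,u\rangle-\varphi(x)-\psi(u))/t}\dd\mu(x)\dd\lambda(u)$ has marginals $\mu$ and $\lambda$. The second is the moment comparison that follows from Borell's lemma \citep{borell}: there is an absolute constant $b\ge1$ such that $(\E\langle w,V\rangle^4)^{1/2}\le b\,\E\langle w,V\rangle^2$ for every centered log-concave random vector $V$ and every $w$.

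\begin{proof}
\emph{Step 1: a local norm.} Let $\lambda$ be the uniform probability measure on $B(0,1)$, and take $\varphi,\psi$ as above. The marginal conditions say that
\[
\varphi(x)=t\log\int e^{(\langle x,u\rangle-\psi(u))/t}\dd\lambda(u),\qquad
\psi(u)=t\log\int e^{(\langle x,u\rangle-\varphi(x))/t}\dd\mu(x)
\]
for $\mu$-almost every $x$ and $\lambda$-almost every $u$. Redefine $\varphi$ and $\psi$ on all of $\R^d$ by these formulas. Both are then smooth and convex. For every $x\in\R^d$, the measure $\dd p_x(u)=e^{(\langle x,u\rangle-\varphi(x)-\psi(u))/t}\dd\lambda(u)$ is a log-concave probability measure on $B(0,1)$, and
\begin{equation}\label{eq:mixture}
\int p_x\dd\mu(x)=\lambda.
\end{equation}
Its mean is $\nabla\varphi(x)$ and its covariance matrix is $t\nabla^2\varphi(x)\preceq I$. Define
\[
\Phi(x)=\varphi(x)+\tfrac12\|x\|^2,\qquad G_x=t^{-1}\nabla^2\Phi(x),\qquad\|v\|_x=\langle G_xv,v\rangle^{1/2},
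\]
and let $E(x,s)=\{y:\|y-x\|_x\le s\}$. We have
\begin{equation}\label{eq:Gbounds}
t^{-1}I\preceq G_x\preceq2t^{-2}I,\qquad\nabla^2\varphi(x)\preceq tG_x,\qquad\mathrm{Cov}(p_x)\preceq t^2G_x.
\end{equation}

\emph{Step 2: slow variation.} Put $\theta=1/(4b)$. We claim that
\begin{equation}\label{eq:slow}
\tfrac12G_x\preceq G_y\preceq2G_x\qquad\text{for all }y\in E(x,\theta).
\end{equation}
Let $v=y-x\neq0$, and let $V_s$ be a random vector with law $p_{x+sv}$ minus its mean. The third derivative of a log-Laplace transform is the third central moment. By Cauchy--Schwarz, the moment comparison and \eqref{eq:Gbounds},
\[
\Bigl|\frac{\mathrm d}{\mathrm ds}\|w\|^2_{x+sv}\Bigr|=t^{-3}\bigl|\E\langle w,V_s\rangle^2\langle v,V_s\rangle\bigr|\le b\,\|w\|_{x+sv}^2\|v\|_{x+sv}.
\]
With $w=v$, this shows that $s\mapsto1/\|v\|_{x+sv}$ is $(b/2)$-Lipschitz. Its value at $0$ is at least $4b$, so $\|v\|_{x+sv}\le1/(2b)$ on $[0,1]$. Hence $s\mapsto\log\|w\|^2_{x+sv}$ is $\frac12$-Lipschitz on $[0,1]$ for every $w\ne0$, which proves \eqref{eq:slow}. In particular,
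\begin{equation}\label{eq:meet}
E(x,\theta)\cap E(y,\theta)\ne\emptyset\quad\Longrightarrow\quad\tfrac12\|\cdot\|_y\le\|\cdot\|_x\le2\|\cdot\|_y.
\end{equation}

\emph{Step 3: the boxes.} Put $\delta=\theta/(6\sqrt d)$. Choose as many points $y_a\in\cX$ as possible such that the ellipsoids $E(y_a,\delta/3)$ are pairwise disjoint. Their number is finite by \eqref{eq:Gbounds}. For $y\in\cX$, the set $E(y,\delta/3)$ meets some $E(y_a,\delta/3)$, and then $y\in E(y_a,\delta)$ by \eqref{eq:meet}.

Let $R_a$ be the box circumscribed about $E(y_a,\delta)$ along principal axes, and let $E_a=E(y_a,\theta)$. The boxes $R_a$ cover $\cX$. By \eqref{eq:Gbounds}, their sides lie in $[\sqrt2\,\delta t,2\delta\sqrt t]$, and
\[
3R_a\subset E(y_a,\theta/2)\subset E_a\subset\Omega.
\]
Suppose that $E_{a'}$ meets $E_a$. By \eqref{eq:meet}, the set $E(y_{a'},\delta/3)$ lies in $E(y_a,4\theta)$ and contains a translate of $E(y_a,\delta/6)$. Comparing volumes, at most $C$ indices $a'$ have this property. This proves (B1), and shows that $\sum_a\mathbf 1_{E_a}\le C$.

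\emph{Step 4: proof of (B2).} Write $G=G_{y_a}$. Since $|R_a|\asymp|E_a|\asymp(\det G)^{-1/2}$, \eqref{eq:slow} gives
\begin{equation}\label{eq:det}
m(R_a)\asymp t^d\sqrt{\det G},\qquad\det\nabla^2\Phi\asymp m(R_a)/|E_a|\quad\text{on }E_a.
\end{equation}
For smooth $f\in\cF$, the function $\Phi+f$ is strongly convex, so its gradient is injective. This gradient maps $\Omega$ into $[-3,4]^d$, because $\|\nabla\varphi\|\le1$ and $\|\nabla f\|\le1$. A change of variables yields
\begin{equation}\label{eq:MA}
\sum_a\int_{E_a}\det\nabla^2(\Phi+f)\lesssim\int_\Omega\det\nabla^2(\Phi+f)\le7^d.
\end{equation}
With $f=0$, \eqref{eq:det} and \eqref{eq:MA} give $\sum_am(R_a)\lesssim1$.

Next let $x\in E_a$ and $U\sim p_x$. On $E_a$ we have $0\preceq\nabla^2\varphi\preceq2tG$. Therefore
\[
\|G^{-1/2}(\nabla\varphi(x)-\nabla\varphi(y_a))\|\le2t\theta\le t,\qquad\E\|G^{-1/2}(U-\nabla\varphi(x))\|^2\le2dt^2.
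\]
By Chebyshev's inequality, $p_x$ gives mass at least $\frac12$ to the ellipsoid
\[
F_a=\{u:\|G^{-1/2}(u-\nabla\varphi(y_a))\|\le(1+2\sqrt d)\,t\}.
\]
By \eqref{eq:mixture}, $\mu(R_a)\le\mu(E_a)\le2\lambda(F_a)\lesssim t^d\sqrt{\det G}\asymp m(R_a)$.

\emph{Step 5: proof of (B3).} We may assume that $f$ is smooth. Lemma~\ref{lem:osc}, applied to the function $z\mapsto f(y_a+\frac\theta2G^{-1/2}z)$, gives
\[
\osc(f,3R_a)\lesssim\frac1{|E_a|}\int_{E_a}\tr(G^{-1}\nabla^2f).
\]
On $E_a$ we have $G^{-1}\preceq2t(\nabla^2\Phi)^{-1}$. For matrices $H\succ0$ and $M\succeq0$, diagonalizing $H^{-1/2}MH^{-1/2}$ shows that $\det(H)\tr(H^{-1}M)\le\det(H+M)$. With \eqref{eq:det}, we obtain
\[
m(R_a)\osc(f,3R_a)\lesssim t\int_{E_a}\det(\nabla^2\Phi)\,\tr\bigl((\nabla^2\Phi)^{-1}\nabla^2f\bigr)\le t\int_{E_a}\det\nabla^2(\Phi+f).
\]
Summing over $a$ and using \eqref{eq:MA} completes the proof.
\end{proof}

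\subsection{From boxes to discrete measures}

Given $\mu$, $t$ and $\cR$ as in Proposition~\ref{prop:boxes}, fix a Borel partition $(A_R)_{R\in\cR}$ of $\cX$ with $A_R\subset R$. For a finite set $X\subset\R^d$ and $y\in A_R$, define
\[
e_X(y)=\inf\bigl\{s\ge0:\ y\in\conv\bigl(X\cap3R\cap B(y,s)\bigr)\bigr\}\in[0,\infty].
\]
This quantity depends on $X$ only through $X\cap3R$, and it does not increase when points are added to $X$.

\begin{lemma}\label{lem:split}
If $e_X$ is finite $\mu$-almost everywhere, there is $\nu\in\cP(X)$ with $W_2^2(\mu,\nu)\le\int e_X^2\dd\mu$ and $\|\mu-\nu\|_\cF\lesssim t$.
\end{lemma}

\begin{proof}
By Carath\'eodory's theorem, almost every $y\in A_R$ lies in a simplex with affinely independent vertices in $X\cap3R\cap B(y,e_X(y))$. Take the first such simplex in a fixed ordering, and send $y$ to its vertices with probabilities equal to the barycentric coordinates of $y$. This defines a Borel kernel. Let $\nu$ be the image of $\mu$. The point $y$ moves by at most $e_X(y)$, which gives the first bound. The kernel has mean $y$ and is carried by $3R$. So for $f\in\cF$, (B2) and (B3) give
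\[
\Bigl|\int f\dd(\nu-\mu)\Bigr|\le2\sum_R\mu(A_R)\osc(f,3R)\lesssim t.\qedhere
\]
\end{proof}

For $s>0$, cut each side of $R$, of length $w$ say, into $\lceil w/s\rceil$ equal parts. We call the resulting closed boxes the \emph{$s$-tiles} of $R$. Their corresponding sides have length between $\frac12\min\{w,s\}$ and $\min\{w,s\}$. If $s$ is at least the longest side of $R$, then $R$ is its own only $s$-tile.

For a tile $T$, the box $3T\subset3R$ is a union of $3^d$ translates of $T$. The $2^d$ translates that contain a vertex of $3T$ are the \emph{corners} of $T$. We say that $X$ \emph{surrounds} $T$ if it meets every corner. In that case, for any $y\in T$ and $v\in\R^d$, the corner indicated by the signs of $v$ along the axes of $T$ contains a point $x\in X$ with $\langle v,x-y\rangle\ge0$. So $y$ cannot be strictly separated from $X\cap3T$, and $y\in\conv(X\cap3T)$. It follows that
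\begin{equation}\label{eq:surround}
e_X(y)\le3\sqrt d\,s\qquad\text{if $y\in A_R$ lies in an $s$-tile of $R$ that $X$ surrounds.}
\end{equation}

Given $r>0$, a box has \emph{type $j$} if exactly $j$ of its $d$ side lengths are less than $r$.

\begin{lemma}\label{lem:pierce}
Let $\cR^{(1)},\dots,\cR^{(N)}$ be covers given by Proposition~\ref{prop:boxes} for the same $t$, let $r>0$ and let $0\le j\le d$. There is a set of at most $C\sqrt N\,r^{j-d}t^{-j/2}$ points that surrounds every $r$-tile of every box of type $j$ in these covers. There is also a set of at most $C\sqrt N\,t^{-d/2}$ points that surrounds every box.
\end{lemma}

\begin{proof}
Let $R$ have type $j$. Let $p$ be the product of its $j$ short sides and $q$ the product of the others, so that $|R|=pq$ and $q^2\le t^{d-j}$. The number of its $r$-tiles is $\lesssim qr^{j-d}$, and each has volume $\gtrsim pr^{d-j}$. The sum of $1/|T|$ over these tiles is therefore
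\[
\lesssim r^{2(j-d)}\frac{q^2}{|R|}\le r^{2(j-d)}t^{-j}m(R).
\]
Let $S$ be the sum of $1/|T|$ over all the tiles to be surrounded. By (B2), $S\lesssim Nr^{2(j-d)}t^{-j}$. If $S=0$ there is nothing to do. Otherwise, draw a Poisson process of intensity $\sqrt S$ on $\Omega$, and add one point in each corner that it misses. Since $e^{-x}\le1/x$, the expected total number of points is at most
\[
3^d\sqrt S+2^d\sum_Te^{-\sqrt S\,|T|}\le(3^d+2^d)\sqrt S.
\]
Some outcome has at most this size. The last claim is the case $r=2\sqrt t$, $j=d$.
\end{proof}

\section{Proofs of Section~\ref{sec:main}}

\subsection{Proof of Proposition~\ref{prop:voronoi}}\label{app:voronoi}

Let $v_K(y)=y-Q_K(y)$. We have $\int_\cX v_K\dd y=0$, since otherwise a translation of the quantizer would lower its error. The balls of radius $K^{-1/d}/4$ about the atoms cover at most half of $\cX$, so $\int_\cX\|v_K\|\dd y\gtrsim K^{-1/d}$.

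On the Banach space of functions $g\in L^\infty(\cX)$ with integral zero, define $J_K(g)=\int_\cX g\,v_K\dd y\in\R^d$. Testing $J_K$ on the sign of a coordinate of $v_K$ minus the mean of that sign shows that $\|J_K\|\gtrsim K^{-1/d}$. By the uniform boundedness principle, there is $g$ in this space with $\|g\|_\infty\le\frac12$ such that $\|J_K(g)\|/(\omega_KK^{-1/d})$ is unbounded.

Let $\mu^{(1)}$ and $\mu^{(2)}$ have densities $1+g$ and $1-g$. The means of $\mu^{(1)}$ and $\mu^{(1)}_K$ differ by $J_K(g)$. Linear forms of norm one belong to $\cF$, so Lemma~\ref{lem:dual} gives $D(\mu^{(1)},\mu^{(1)}_K)\ge\frac12\|J_K(g)\|$. \qed

\subsection{Proof of Theorem~\ref{th:size}(a)}\label{app:upper}

\emph{Reductions.} For $A\ge1$ we have $\kappa(N,r/A,t/A)\le A^d\kappa(N,r,t)$. By Lemma~\ref{lem:proj}, it is therefore enough to find $X\subset\R^d$ and $\nu^{(i)}\in\cP(X)$ with
\[
\#X\lesssim\kappa:=\kappa(N,r,t),\qquad W_2(\mu^{(i)},\nu^{(i)})\lesssim r,\qquad\|\mu^{(i)}-\nu^{(i)}\|_\cF\lesssim t.
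\]
We may assume that $t\le r$, since $\kappa(N,r,r)=r^{-d}\le\kappa(N,r,t)$. If $N\ge t^{-d}$, then $\kappa\ge t^{-d}$, and it suffices to round each point to the grid $t\mathbb Z^d$. In the remaining case there is $k\in\{0,\dots,d-1\}$ with $t^{-k}\le N<t^{-k-1}$, and
\begin{equation}\label{eq:k}
Nt^d\le1,\qquad\kappa\ge r^{k-d}t^{-k},\qquad\kappa\ge\sqrt N\,r^{j-d}t^{-j/2}\quad(k<j\le d).
\end{equation}
For each $\mu^{(i)}$, take a cover $\cR^{(i)}$ from Proposition~\ref{prop:boxes}, with its partition $(A_R)$ and its functions $e^{(i)}_X$. Boxes from different covers are treated as distinct. By Lemma~\ref{lem:split}, it remains to find $X$ with
\begin{equation}\label{eq:goal}
\#X\lesssim\kappa\qquad\text{and}\qquad\int(e_X^{(i)})^2\dd\mu^{(i)}\lesssim r^2\quad\text{for every }i.
\end{equation}

\emph{Step 1: boxes of type greater than $k$.} By Lemma~\ref{lem:pierce} and \eqref{eq:k}, there is a set $X_1$ with $\#X_1\lesssim\kappa$ that surrounds every box, and also every $r$-tile of every box of type greater than $k$. For such a box $R\in\cR^{(i)}$, \eqref{eq:surround} gives $e^{(i)}_{X_1}\lesssim r$ on $A_R$.

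\emph{Step 2: the other boxes, in expectation.} Call a box \emph{wide} if its type is at most $k$. A wide box has at least $d-k\ge1$ sides of length at least $r$, and all its sides are $\gtrsim t$. Recall that $t\le r$. If $q\ge0$ is an integer and $2^qr$ is at most the longest side, each $2^qr$-tile $T$ therefore satisfies
\begin{equation}\label{eq:vol}
|T|\gtrsim2^qr^{d-k}t^k\ge2^q/\kappa.
\end{equation}
Let $\Pi$ be a Poisson process of intensity $\kappa$ on $\Omega$. Let $R\in\cR^{(i)}$ be wide and let $y\in A_R$. By \eqref{eq:surround} and \eqref{eq:vol},
\[
\Pr\bigl(e^{(i)}_{X_1\cup\Pi}(y)>3\sqrt d\,2^qr\bigr)\le2^d\exp(-c\,2^q).
\]
This holds for every $q\ge0$: once $2^qr$ exceeds the longest side, the probability is zero because $X_1$ surrounds $R$. Hence $\E\,e^{(i)}_{X_1\cup\Pi}(y)^4\lesssim r^4$. The variable $Z_R=\int_{A_R}(e^{(i)}_{X_1\cup\Pi})^2\dd\mu^{(i)}$ depends only on $\Pi\cap3R$. By Cauchy--Schwarz and (B2),
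\[
\E Z_R\lesssim r^2\mu^{(i)}(A_R),\qquad\E Z_R^2\lesssim r^4m(R)^2.
\]

\emph{Step 3: all measures at once.} Let $C_0$ be the bound on $\sum_Rm(R)$ in (B2). For $n\ge0$, let the group $\mathcal G_{i,n}$ consist of the wide boxes $R\in\cR^{(i)}$ with $C_02^{-n-1}<m(R)\le C_02^{-n}$. These groups partition the wide boxes, and $\#\mathcal G_{i,n}\le2^{n+1}$. Put $Z_{i,n}=\sum_{R\in\mathcal G_{i,n}}Z_R$. The variables $Z_R$ and $Z_{R'}$ are independent when $3R$ and $3R'$ are disjoint. So (B1) gives
\[
\mathrm{Var}(Z_{i,n})\lesssim\sum_{R\in\mathcal G_{i,n}}\E Z_R^2\lesssim r^42^{-n}.
\]
By Chebyshev's inequality, the bound
\begin{equation}\label{eq:good}
Z_{i,n}\le\E Z_{i,n}+r^22^{-n/4}
\end{equation}
fails with probability $\lesssim2^{-n/2}$.

Draw six independent copies of $\Pi$. Call $\mathcal G_{i,n}$ \emph{bad} if \eqref{eq:good} fails for all six, which has probability $\lesssim2^{-3n}$. Let $X$ consist of $X_1$, the six copies, and one point in each corner of each $r$-tile of each box in a bad group. By \eqref{eq:vol} with $q=0$, a box $R\in\mathcal G_{i,n}$ has $\lesssim\kappa|R|\lesssim2^nt^d\kappa$ such tiles. Using \eqref{eq:k},
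\[
\E\,\#X\lesssim\kappa+\sum_{i=1}^N\sum_{n\ge0}2^{-3n}\cdot2^n\cdot2^nt^d\kappa\lesssim\kappa+Nt^d\kappa\lesssim\kappa.
\]
Fix an outcome with $\#X\lesssim\kappa$. If $R\in\cR^{(i)}$ belongs to a bad group, then $e^{(i)}_X\lesssim r$ on $A_R$ by \eqref{eq:surround}. For any other group, \eqref{eq:good} holds for one of the copies, and monotonicity in $X$ gives
\[
\sum_{R\in\mathcal G_{i,n}}\int_{A_R}(e^{(i)}_X)^2\dd\mu^{(i)}\lesssim r^2\sum_{R\in\mathcal G_{i,n}}\mu^{(i)}(A_R)+r^22^{-n/4}.
\]
Summing over $n$ and adding the boxes of Step 1 proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{th:size}(b)}\label{app:lower}

Let $j$ attain the maximum in \eqref{eq:kappa}, and put $t_0=1/(256d)$.

If $j=0$ or $t>t_0$, then $\kappa(N,r,t)\lesssim r^{-d}$. Let every $\mu^{(i)}$ be uniform on $\cX$. The hypothesis gives $\int_\cX\dist(y,X)^2\dd y\le r^2$, so the balls of radius $2r$ about $X$ cover volume at least $\frac34$. Hence $\#X\gtrsim r^{-d}$.

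Now suppose that $j\ge1$ and $t\le t_0$. Define the positive integers
\[
M=\bigl\lfloor\min\{N^{1/j},t_0/t\}\bigr\rfloor,\qquad L=\bigl\lfloor\sqrt{t_0/(Mt)}\bigr\rfloor.
\]
They satisfy
\begin{equation}\label{eq:ML}
ML^2t\le t_0,\qquad(ML)^j\gtrsim(M/t)^{j/2}\gtrsim\min\{\sqrt N\,t^{-j/2},t^{-j}\}.
\end{equation}
For $a\in\{0,\dots,M-1\}$, let $S_a=\{\frac a{ML}+\frac qL:q=0,\dots,L-1\}$. For $\mathbf a\in\{0,\dots,M-1\}^j$, let $\mu_{\mathbf a}$ be the uniform probability measure on $S_{a_1}\times\dots\times S_{a_j}\times[0,1]^{d-j}$. Form the family $(\mu^{(i)})$ by listing these $M^j\le N$ measures cyclically. Each occurs at least $N/(2M^j)$ times.

Let $X$ and $(\nu^{(i)})$ satisfy the hypothesis, and put $s=\min\{r,\sqrt t\}$. Since $W_2^2\le D$, the average of $W_2^2(\mu^{(i)},\nu^{(i)})$ is at most $s^2$. By Markov's inequality, at most $N/4$ indices have $W_2^2>8s^2$ or $D>8t$. So for at least $M^j/2$ values of $\mathbf a$, there is $\nu\in\cP(X)$ with
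\[
W_2^2(\mu_{\mathbf a},\nu)\le8s^2,\qquad D(\mu_{\mathbf a},\nu)\le8t.
\]
Fix such a pair $(\mathbf a,\nu)$. Define
\[
g_{\mathbf a}(x)=\sum_{l=1}^j\dist(x_l,S_{a_l}),\qquad U_{\mathbf a}=\Bigl\{x:g_{\mathbf a}(x)<\frac1{2ML}\Bigr\}.
\]
Distinct sets $S_a$ are at distance at least $1/(ML)$, so the sets $U_{\mathbf a}$ are pairwise disjoint.

Comparing slopes shows that $\dist(u,S_a)$ equals $\sum_p|u-p|-\sum_{p'}|u-p'|$ plus a constant, where $p$ runs over $S_a$ and $p'$ over the $L-1$ midpoints of consecutive elements. Up to a constant, $g_{\mathbf a}$ is thus a signed sum of at most $2dL$ elements of $\cF$. It vanishes on the support of $\mu_{\mathbf a}$, so Lemma~\ref{lem:dual} gives $\int g_{\mathbf a}\dd\nu\le32dLt$. By Markov's inequality and \eqref{eq:ML},
\[
\nu(\cX\setminus U_{\mathbf a})\le64dML^2t\le\tfrac14.
\]
Under an optimal coupling of $\mu_{\mathbf a}$ and $\nu$, the displacement exceeds $6s$ with probability at most $8/36<\frac14$. The balls of radius $6s$ about $X\cap U_{\mathbf a}$ therefore cover $\mu_{\mathbf a}$-mass at least $\frac12$. Since $12s\le12\sqrt{t_0}/L<1/L$, each such ball has $\mu_{\mathbf a}$-mass at most $L^{-j}(12s)^{d-j}$. Hence $\#(X\cap U_{\mathbf a})\gtrsim L^jr^{j-d}$. Summing over $\mathbf a$ and using \eqref{eq:ML},
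\[
\#X\gtrsim(ML)^jr^{j-d}\gtrsim\kappa(N,r,t).
\]
This completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:rates}}\label{app:cor}

For $h\in(0,1]$, put $t_1=\min\{Nh^2,h\}$ and $t_2=\min\{N^{1/d}h^2,h\}$. If $t_1=h$, every term of $\kappa(N,h,t_1)$ is at most $h^{-d}$. If $t_1=Nh^2$, the term $j=0$ equals $h^{-d}$, and the term $j\ge1$ is at most $N^{(1-j)/2}h^{-d}$. Hence
\[
\kappa(N,h,t_1)=h^{-d},\qquad\kappa(N,1,t_2)=\min\{\sqrt N\,t_2^{-d/2},t_2^{-d}\}=h^{-d}.
\]
Let $C$ be the constant of Theorem~\ref{th:size}(a). If $K\ge C$, the choice $h=(C/K)^{1/d}$ gives (i) and (ii). If $K<C$, a single atom suffices.

For optimality, take $h=K^{-1/d}$ and $\delta\in(0,1)$. Then $\kappa(N,1,\delta t_2)\ge\delta^{-d/2}K$. With $r=\min\{1,\sqrt A\,h\}$, the term $j=1$ gives $\kappa(N,r,\delta t_1)\ge A^{(1-d)/2}\delta^{-1/2}K$. For small enough $\delta$, Theorem~\ref{th:size}(b) then provides families for which $K$ atoms cannot achieve these accuracies, even on average over $i$. \qed

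\subsection{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}

If $\nu$ is carried by a set $X$ with $\#X\le K$, then $W_2^2(\mu^{(i)},\nu)\ge\int\dist(y,X)^2\dd\mu^{(i)}$. Averaging over $i$ proves the first inequality in \eqref{eq:sharp}. The second follows by coupling $\mu^{(i)}$ with $\nu^{(i)}_K$.

For the upper bounds, Lemma~\ref{lem:proj} allows us to place atoms anywhere in $\R^d$ and to bound $\|\cdot\|_\cF$ in place of $D$. Put $h=K^{-1/d}$. Throughout, $K$ is large, and the symbols $O$ and $o$ may depend on the measures and on $\eta$. Fix $\gamma\in(0,\frac14)$ such that $z(\overline\mu)\bigl((1-3\gamma)^{-2/d}-1\bigr)\le\eta/4$, and let $K'=\lfloor(1-3\gamma)K\rfloor$. By \eqref{eq:zador},
\begin{equation}\label{eq:Kprime}
\varepsilon_{K'}(\overline\mu)\le\varepsilon_K(\overline\mu)+\tfrac\eta4h^2+o(h^2).
\end{equation}
Let $\tau>0$, to be fixed in Step 1 in terms of $\eta$, $\gamma$ and $d$. By the Lebesgue decomposition, truncation of the densities and inner regularity of the singular parts, we can write
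\[
\mu^{(i)}=\alpha^{(i)}+\sigma^{(i)}+\beta^{(i)}
\]
as a sum of nonnegative measures that do not depend on $K$. Here $\alpha^{(i)}$ has a bounded density $a_i$, all the $\sigma^{(i)}$ are carried by one compact set $S$ with $|S|=0$, and $\beta^{(i)}(\cX)\le\tau$. On pairs of measures of equal mass, $W_2^2$ and $\|\cdot\|_\cF$ are homogeneous of degree one and subadditive. We can therefore approximate the three parts separately, ignoring those that vanish.

\emph{Step 1: the remainders.} Apply Corollary~\ref{cor:rates}(i) with $\lfloor\gamma K\rfloor$ atoms to the normalized $\beta^{(i)}$. After restoring the masses, the errors in $\|\cdot\|_\cF$ are $O(h^2)$ and the errors in $W_2^2$ are at most $C\tau\gamma^{-2/d}h^2$. We choose $\tau$ so that the latter is at most $\eta h^2/4$.

\emph{Step 2: the singular parts.} Let $r=h\sqrt{\eta/(36d)}$ and $t=\Lambda_0h^2$. Apply Proposition~\ref{prop:boxes} to the normalized $\sigma^{(i)}$. By Lemma~\ref{lem:pierce}, the $r$-tiles of all boxes of type at least $1$ can be surrounded with at most
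\[
C\sqrt N\sum_{j=1}^d(r/h)^{j-d}\Lambda_0^{-j/2}K
\]
points. We fix $\Lambda_0$, independently of $K$, so that this is at most $\gamma K/2$.

Add the vertices of all cubes of the lattice $(r/\sqrt d)\mathbb Z^d$ that meet $S$. These cubes lie in the $r$-neighborhood of $S$, whose volume tends to $0$. So we add only $o(K)$ points, and the resulting set $X$ has at most $\gamma K$ points. If $R$ has type $0$ and $y\in A_R\cap S$, then $B(y,r)\subset3R$, and a lattice cube containing $y$ shows that $e_X(y)\le r$. With \eqref{eq:surround}, we get $e_X\le3\sqrt d\,r$ on $S$ for each measure. By Lemma~\ref{lem:split}, the errors in $W_2^2$ are at most $9dr^2=\eta h^2/4$ and the errors in $\|\cdot\|_\cF$ are $O(h^2)$.

\emph{Step 3: the parts with bounded density.} Let $\ell=\Lambda_1h$ and $\Gamma=\Omega\cap(\ell/\sqrt d)\mathbb Z^d$, where $\Lambda_1$ is fixed so that $\#\Gamma\le\gamma K/2$ for large $K$. We may assume that $6\ell\le1$. Consider the Vorono\"i partition of $\cX$ generated by $\Gamma$ together with an optimal $K'$-point quantizer of $\overline\mu$. Let $(V_k)$ be its cells of positive volume. There are at most $K'+\gamma K/2$ of them. Every point of $\cX$ is within $\ell/2$ of $\Gamma$, so each cell has diameter at most $\ell$.

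Let $c_k$ and $c_{ik}$ be the centroids of $V_k$ for Lebesgue measure and for $\alpha^{(i)}$, with $c_{ik}=c_k$ if $\alpha^{(i)}(V_k)=0$. Our atoms are the points of $\Gamma$ and the $c_k$, at most $K'+\gamma K$ in all. Write
\[
c_{ik}=(1-\vartheta)c_k+\vartheta x,\qquad\text{where }\vartheta=\|c_{ik}-c_k\|/\ell\le1\text{ and }\|x-c_k\|=\ell,
\]
and write $x$ as a convex combination of the vertices of a lattice cube containing it. This gives a probability measure $\xi_{ik}$ on our atoms. It has mean $c_{ik}$, it is carried by $B(c_k,2\ell)$, and its variance is at most $4\ell^2\vartheta$. Put $\widetilde\alpha^{(i)}=\sum_k\alpha^{(i)}(V_k)\,\xi_{ik}$. The coupling $\sum_k\alpha^{(i)}|_{V_k}\otimes\xi_{ik}$ gives
\[
W_2^2(\alpha^{(i)},\widetilde\alpha^{(i)})\le\sum_k\int_{V_k}\|y-c_{ik}\|^2\dd\alpha^{(i)}(y)+4\ell\sum_k\alpha^{(i)}(V_k)\|c_{ik}-c_k\|.
\]
The first sum does not decrease if $c_{ik}$ is replaced by the generator of $V_k$. Its average over $i$ is therefore at most $\varepsilon_{K'}(\overline\mu)$. For the second sum, let $\bar a_{ik}$ be the average of $a_i$ over $V_k$. Then
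\[
\sum_k\alpha^{(i)}(V_k)\|c_{ik}-c_k\|=\sum_k\Bigl\|\int_{V_k}(y-c_k)\bigl(a_i(y)-\bar a_{ik}\bigr)\dd y\Bigr\|\le\ell\sum_k\int_{V_k}|a_i-\bar a_{ik}|=o(h).
\]
The last step uses that cell averages converge in $L^1$ when the diameters tend to $0$. This is clear for continuous functions, and it extends by density because averaging is an $L^1$ contraction. Thus
\begin{equation}\label{eq:alpha}
\frac1N\sum_iW_2^2(\alpha^{(i)},\widetilde\alpha^{(i)})\le\varepsilon_{K'}(\overline\mu)+o(h^2).
\end{equation}

The measures $\alpha^{(i)}|_{V_k}$ and $\alpha^{(i)}(V_k)\xi_{ik}$ have the same mass and the same first moment. For every $y\in V_k$, both are carried by $B(y,3\ell)$. For smooth $f\in\cF$, Lemma~\ref{lem:osc} and Fubini's theorem give
\begin{align*}
\Bigl|\int f\dd(\alpha^{(i)}-\widetilde\alpha^{(i)})\Bigr|&\le2\|a_i\|_\infty\int_\cX\osc\bigl(f,B(y,3\ell)\bigr)\dd y\\
&\lesssim\|a_i\|_\infty\,\ell^{2-d}\int_\cX\Bigl(\int_{B(y,6\ell)}\Delta f\Bigr)\dd y\lesssim\|a_i\|_\infty\,\ell^2\int_\Omega\Delta f.
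\end{align*}
By the divergence theorem, $\int_\Omega\Delta f\lesssim1$. So $\|\alpha^{(i)}-\widetilde\alpha^{(i)}\|_\cF=O(h^2)$.

\emph{Conclusion.} Let $\nu^{(i)}_K$ be the sum of the three approximations. Together they use at most $K'+3\gamma K\le K$ atoms, and $\|\mu^{(i)}-\nu^{(i)}_K\|_\cF=O(h^2)$. By \eqref{eq:Kprime}, \eqref{eq:alpha} and Steps 1 and 2,
\[
\frac1N\sum_iW_2^2(\mu^{(i)},\nu^{(i)}_K)\le\varepsilon_K(\overline\mu)+\tfrac{3\eta}4h^2+o(h^2).
\]
This gives \eqref{eq:sharp} for large $K$. \qed

\section{Proofs of Section~\ref{sec:down}}\label{app:down}

\begin{proof}[Proof of Proposition~\ref{prop:costs}]
By \eqref{eq:D}, the barycenter functionals of the two families differ by at most $t$ on $\cP(\cX)$. A minimizer of one is therefore within $2t$ of the minimum of the other. For the second claim, apply \eqref{eq:D} to the index $i$ with $\rho=\nu^{(i')}$, and then to the index $i'$ with $\rho=\mu^{(i)}$.
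\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lot}]
We follow the argument of Ambrosio reported by \citet{gigli}, and observe that it uses only convex test functions. Drop the index $i$ and write $T=\nabla u$. The function
\[
g(z)=\max_{\|x'\|\le2\sqrt d}\{\langle x',z\rangle-u(x')\}
\]
is convex and $2\sqrt d$-Lipschitz. For $\rho$-almost every $x$, both $x$ and $T(x)$ lie in $\cX$, and $g(T(x))=\langle x,T(x)\rangle-u(x)$. For $z\in\cX$, the point $x'=x+(z-T(x))/L$ has norm at most $2\sqrt d$, and $u(x')\le u(x)+\langle T(x),x'-x\rangle+\frac L2\|x'-x\|^2$. Therefore
\[
g(z)\ge g(T(x))+\langle x,z-T(x)\rangle+\frac1{2L}\|z-T(x)\|^2.
\]
Take $z=\widetilde T(x)$ and integrate against $\rho$. We have $2\int\langle x,T(x)\rangle\dd\rho=\int\|x\|^2\dd\rho+\int\|z\|^2\dd\mu-W_2^2(\rho,\mu)$, and likewise for $\widetilde T$ and $\nu$. This yields
\[
\frac1L\|\widetilde T-T\|^2_{L^2(\rho)}\le\int\bigl(2g(z)-\|z\|^2\bigr)\dd(\nu-\mu)(z)+W_2^2(\rho,\nu)-W_2^2(\rho,\mu).
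\]
On $\cX$, the function $\|z\|^2$ agrees with a convex $2\sqrt d$-Lipschitz function on $\R^d$. By Lemma~\ref{lem:dual}, the right-hand side is $\lesssim t$, which proves the first bound. The second follows from $\|v\otimes v-w\otimes w\|_{\mathrm{HS}}\le(\|v\|+\|w\|)\|v-w\|$ in $L^2(\rho;\R^d)$, since all the embeddings have norm at most $\sqrt d$.
\end{proof}

\end{document}
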